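# Distribution-free Junta Testing with $\tilde O(k)/\epsilon$ Queries in $\tilde O(k^{1/3})$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu, Servedio, Sheng and Xie showed that $k$-juntas over $\{0,1\}^n$ can be tested under an arbitrary unknown distribution, with one-sided error, using $\tilde O(k^2)/\epsilon$ queries. Their tester and its successors discover relevant variables one after another, and may use $\Omega(k)$ rounds of adaptivity.

Our main result is a one-sided distribution-free tester that makes $O(k\log^8 k)/\epsilon$ queries and, at the same time, uses only $O(k^{1/3}\log^3 k)$ rounds. Neither bound depends on $n$, and the number of rounds does not depend on $\epsilon$.

For small constant $\epsilon$ and large $n$, both bounds are optimal up to polylogarithmic factors: $\Omega(k)$ queries are known to be necessary, and we include a short proof that testers with $\mathrm{poly}(k)$ queries need $\tilde\Omega(k^{1/3})$ rounds. In this regime a single algorithm is thus nearly optimal in both resources.

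## 1 Introduction

A property tester examines a Boolean function at a few points and decides whether it belongs to a given class or is far from every member of the class [BLR93, RS96]. A basic example is the class of *$k$-juntas*, the functions $f:\{0,1\}^n\to\{0,1\}$ that depend on at most $k$ variables. Junta testing was introduced by Fischer et al. [FKRSS04]. Under the uniform distribution, Blais [Bla09] solved it with $O(k\log k+k/\epsilon)$ queries. For small constant $\epsilon$ and large $n$, Chockler and Gutfreund [CG04] proved an $\Omega(k)$ lower bound, which Sağlam [Sağ18] raised to $\Omega(k\log k)$.

**Distribution-free testing and adaptivity.** In the distribution-free model [GGR98, HK07], distance is measured under an unknown distribution $\mathcal D$. The tester receives labeled samples from $\mathcal D$ and may also query $f$.

Chen, Liu, Servedio, Sheng and Xie [CLSSX18] gave a one-sided junta tester in this model with $\tilde O(k^2)/\epsilon$ queries. They also proved that non-adaptive testers need $\Omega(2^{k/3})$ queries. Adaptivity is therefore an essential resource for this problem. Following Canonne and Gur [CG17], we measure it by the number of *rounds*, that is, batches of simultaneous queries.

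**Prior results on distribution-free junta testing.** Bshouty [Bsh19] obtained $O((k/\epsilon)\log(k/\epsilon))$ queries with two-sided error. He asked whether $\tilde O(k/\epsilon)$ queries suffice with one-sided error, and how many rounds are needed for polynomial query complexity. The current version of Zhang's paper [Zha] gives a one-sided tester with $O(k^2\log k+k/\epsilon)$ queries, and a near-linear bound under a symmetry promise on $f$. All of these testers add one relevant block of variables at a time, so they use $\Omega(k)$ rounds in the worst case.

### 1.1 Our results

Our main theorem improves the tester of [CLSSX18] polynomially in both queries and rounds, while keeping its one-sided error and its independence of $n$.

**Theorem 1.1 (Upper bound).** *For all $n$, $k\ge2$ and $\epsilon\in(0,1]$, there is a one-sided distribution-free $\epsilon$-tester for $k$-juntas that makes $O(k\log^8k)/\epsilon$ queries, samples included, in $O(k^{1/3}\log^3k)$ rounds.*

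The point of Theorem 1.1 is that the two bounds hold together. An average round has only about $k^{2/3}/\epsilon$ queries at its disposal, and may have to discover about $k^{2/3}$ new variables. Hence almost no work can be duplicated.

We have not optimized the logarithmic factors. If rounds are ignored, those of [Bsh19] are smaller for constant $\epsilon$, as are those of [Zha] for $\epsilon\le 1/k$.

To confirm that the exponent $1/3$ is the right one, we adapt a layered construction from parallel optimization [KUW88, CCK21].

**Theorem 1.2 (Lower bound).** *Let $1\le r\le k$ and $n\ge Ck^2$, where $C$ is a large absolute constant. Every $r$-round distribution-free tester for $k$-juntas with $\epsilon=1/3$, even with two-sided error, has query complexity $\Omega\big(r^{-1/2}e^{k/(512r^3)}\big)$. In particular, $\mathrm{poly}(k)$ queries require $\Omega((k/\log k)^{1/3})$ rounds.*

### 1.2 Ideas and techniques

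**The algorithm.** As in [Bsh19], we look for a set of relevant variables such that erasing all the others (setting them to $0$) rarely changes the label of a sample. We erase variables at random, raising the erasure probability gradually from $0$ to $1$. When a variable is found to be relevant, we *freeze* its erasure probability.

The process is divided into windows of length $\Delta\approx k^{-1/3}$. Freezing somewhat fewer than $1/\Delta^2$ variables barely changes the distribution inside a window. So each attempt at a window either crosses it or finds about $k^{2/3}$ variables. Dichotomies of this general kind are familiar from parallel matroid algorithms [KUW88, KPS25].

The main difficulty is the number of queries. A label may change in a given window with probability only $k^{-1/3}$, so waiting for changes can cost $k^{4/3}$ queries in total. Moreover, parallel binary searches may all return the same variable and hide the others.

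Our solution starts by estimating how much noise a random point tolerates. If it tolerates noise of rate about $2^{-j}$ and no more, we run about $2^j$ binary searches along short random walks from it. (Random walks were used to hit sensitive edges of monotone functions in [RRSW11].) A constant fraction of these searches return a variable, which pays for the work. In addition, *every* sensitive edge is likely to be found from its less tolerant endpoint, so no variable stays hidden. Doubling the number of points, and removing found variables as we go, prevents duplication.

A second difficulty is to remove the dependence on $n$ without losing one-sided error. We run the search on the blocks of a random partition. This may end with two disjoint relevant sets inside one block, which is unlikely for a junta but not impossible. We prove a general lemma that turns such evidence into $k+1$ disjoint relevant sets using two more rounds.

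**The lower bound.** The hard functions test closeness to a sample on $r$ hidden layers of variables, with increasing thresholds. A query that passes the first undiscovered layer almost certainly passes all later ones. Each round therefore reveals only one layer.

**Organization.** Section 2 fixes the model and notation. Section 3 develops the parallel search, which already gives a tester with polylogarithmic dependence on $n$. Theorems 1.1 and 1.2 are proved in Sections 4 and 5.

## 2 Preliminaries

**Notation.** We write $x^{(P)}$ for $x$ with the coordinates in $P$ flipped, and $x^{(i)}$ when $P=\{i\}$. A *literal* is a function $x_i$ or $1-x_i$.

In Sections 3 and 4, $N=2^\ell$ is a power of two with $N\ge(c_0k)^8$, where $c_0$ is a large absolute constant. The notation $o(1)$ denotes a quantity that tends to $0$ as $N\to\infty$, uniformly over $k\le N^{1/8}$ and all other parameters. The choice of $c_0$ makes it as small as we need.

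**Definition 2.1.** An *$r$-round distribution-free $\epsilon$-tester* first receives independent samples $(x,f(x))$ with $x\leftarrow\mathcal D$. It then makes $r$ batches of queries to $f$, each depending on the samples and on earlier answers.

It must accept every $k$-junta with probability at least $2/3$. It must reject with probability at least $2/3$ if $f$ is *$\epsilon$-far*, meaning that $\Pr_{x\leftarrow\mathcal D}[f(x)\ne f'(x)]\ge\epsilon$ for every $k$-junta $f'$. It is *one-sided* if it never rejects a $k$-junta. Its query complexity counts both samples and queries.

**Words and probes.** Let $\Sigma=\{\mathsf{keep},\mathsf{erase},\mathsf{flip}\}$. A *word* $w\in\Sigma^n$ acts on $x\in\{0,1\}^n$: the $j$-th bit of $w(x)$ is $x_j$, $0$ or $1-x_j$, according to $w_j$. A *bundle* $X$ consists of $\lceil3/\epsilon\rceil$ independent samples from $\mathcal D$. Define
$$\Psi_X(w)=\mathbf 1\big[f(w(x))\ne f(x)\text{ for some }x\in X\big].$$
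An evaluation of $\Psi_X(w)$ is a *probe*. It costs $O(1/\epsilon)$ simultaneous queries.

If $\Psi_X(w)\ne\Psi_X(w')$, then $f$ depends on some coordinate where $w$ and $w'$ differ. Our testers reject only after finding $k+1$ such pairs with disjoint difference sets, so they are one-sided.

**Tail bounds.** Let $Z$ be a sum of independent indicators.

- If $\mathbf EZ\le\mu$, then $\Pr[Z\ge2\mu]\le e^{-\mu/3}$, and $\Pr[Z\ge a]\le2^{-a}$ for $a\ge6\mu$.
- If $\mathbf EZ\ge\mu$, then $\Pr[Z\le\mu/2]\le e^{-\mu/8}$.

By Hoeffding's inequality [Hoe63], a sum of $m$ independent variables, each ranging over an interval of length $c$, exceeds its mean by $a$ with probability at most $e^{-2a^2/(mc^2)}$. The same bound holds for sampling without replacement.

## 3 Warmup: A tester with polylogarithmic dependence on $n$

Let $\mathcal G$ be any distribution over functions $g:\{0,1\}^N\to\{0,1\}$ with $g(0^N)=0$. We may draw independent functions from $\mathcal G$ and query them. A variable $i$ is *found* when we have observed $g(y)\ne g(y^{(i)})$ for some $y$ and some drawn $g$.

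**Theorem 3.1.** *The algorithm **Search** of Figure 2 makes $O(k\ell^7)$ queries in $O(k^{1/3}\ell^3)$ rounds, and ends in one of three ways.*

1. *It rejects, having found $k+1$ variables.*
2. *It returns $(y^*,g^*)$ with $g^*(y^*)=0$. The string $y^*$ has at most $k$ zeros, all at found variables, and $g^*$ is a fresh draw from $\mathcal G$ made after $y^*$ is fixed.*
3. *It fails. This happens with probability at most $1/10$.*

Theorem 3.1 already gives a tester. Take $N\ge n$ and let $g(y)=\Psi_X(w)$, where $X$ is a random bundle and $w$ erases the coordinates with $y_j=1$ and keeps the others. The word given by $y^*$ turns $f$ into a $k$-junta. So if $f$ is $\epsilon$-far, the second outcome has probability at most $e^{-3}$, and **Search** rejects with probability more than $2/3$.

### 3.1 Points, walks and jobs

Set
$$\Delta=\frac1{\lceil k^{1/3}\rceil},\qquad L=\frac1{2\ell\Delta^2},\qquad b=18000\,\ell^3,\qquad M=1000\,k\ell.$$
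Let $T^*$ be the least power of two that is at least $200\,bk\Delta$. Then $T^*=O(k^{2/3}\ell^3)$, and in particular $T^*\le N$. Let $\tau(s)=e^s/(1+e^s)$, and note that $\tau'=\tau(1-\tau)$.

A *state* consists of a clock value $s$, a set $K\subseteq[N]$ of frozen variables, and a rate $p_i\le\tau(s)$ for each $i\in K$. Write $U=[N]\setminus K$. Let $\mu_t$ be the product distribution on $\{0,1\}^N$ whose $i$-th bit has mean $p_i$ for $i\in K$ and mean $t$ for $i\in U$. All definitions below refer to a fixed state.

A *point* is a triple $(g,t,y)$. A *random point* has $g\leftarrow\mathcal G$, $t=\tau(\sigma)$ for an independent uniform $\sigma\in[s,s+\Delta]$, and $y\leftarrow\mu_t$. For $i\in U$, the points $(g,t,y)$ and $(g,t,y^{(i)})$ form an *edge*, which is *sensitive* if $g(y)\ne g(y^{(i)})$. Define
$$\mathrm{Inf}_i=\mathbf E\Big[2t(1-t)\cdot\mathbf 1\big[g(y)\ne g(y^{(i)})\big]\Big].\tag{1}$$
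This is the probability that resampling bit $i$ of a random point changes the value of $g$.

A *walk of level $j$* from $(g,t,y)$ is generated from three independent objects:

- a uniformly random ordering of $[N]$;
- a set $R$ containing each element of $U$ independently with probability $2^{-j}$;
- a string $z\leftarrow\mu_t$.

For $0\le a\le N$, the string $y^a$ is obtained from $y$ by copying from $z$ those variables of $R$ that occupy the first $a$ positions of the ordering.

For $u\in[N]$, let $\mathrm{Mid}(u)$ consist of $N$ and the $\ell$ midpoints encountered when the interval $[0,N]$ is repeatedly halved down to $[u-1,u]$. We use walks in two ways.

- **Hunt** draws a walk. If $g(y^N)\ne g(y)$, it runs binary search on $[0,N]$ and outputs the variable of the sensitive edge it reaches.
- **Scout** draws a walk and an independent uniform $u\in[N]$. If $g(y^a)\ne g(y)$ for some $a\in\mathrm{Mid}(u)$, it runs binary search on $[0,a]$ and outputs the variable it reaches.

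Each takes $O(\ell)$ queries and rounds, and any output lies in $R\subseteq U$. A *job of level $j$* is a **Scout** of level $j$ together with an independent **Hunt** of level $j+1$.

For a given point, let $q_j$ be the probability that a **Scout** of level $j$ has an output. Note that $q_j\le N2^{-j}$. The *depth* of the point is the largest $j\ge4$ with $q_j\ge1/5$, or $3$ if there is none. A level $j$ is *valid* for the point if it is at least the depth, and either $j=3$ or $q_j\ge1/10$. The depth itself is always valid.

A point is *tame* if $q_j<1/10$ whenever $2^j\ge M$. Every valid level of a tame point satisfies $2^j<M$. An edge is *tame* if both endpoints are. Let $\mathrm{Inf}^{\rm tame}_i$ be the expectation (1) restricted to tame edges, and put
$$\Gamma=\sum_{i\in U}\mathrm{Inf}_i^{\rm tame}.$$

### 3.2 Description of the search and the proof of correctness

> **Subroutine Batch**$(T)$
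>
> 1. Draw $T$ independent random points.
> 2. For each point, estimate $q_4,\dots,q_{\ell+4}$ using $O(\ell)$ walks per level. Its *chosen level* is the largest $j$ whose estimate is at least $1/8$, or $3$ if there is none.
> 3. Form a list containing, for each point, $2^j$ independent jobs of its chosen level $j$.
> 4. If the list has more than $8T+20b(k+1)$ jobs, cut it to that length. Run the remaining jobs in parallel, and return the set $F$ of their outputs.

*Figure 1: The subroutine **Batch**.*

> **Algorithm Search**
>
> 1. Set $K=\emptyset$, $s=-2\ell$ and $T=1$.
> 2. While $s<2\ell$:
>    - (a) Let $F=\textbf{Batch}(T)$. If $|K|+|F|>k$, reject.
>    - (b) If $T=T^*$, set $s\leftarrow s+\Delta$ and $T\leftarrow1$. Otherwise, set $T\leftarrow1$ if $|F|>L$, and $T\leftarrow2T$ if $|F|\le L$.
>    - (c) Add $F$ to $K$, with $p_i=\tau(s)$ for $i\in F$.
> 3. Set $p_i=1$ for $i\notin K$. Draw a uniform $\omega\in[0,1)^N$ and define the path $y(t)_i=\mathbf 1[\omega_i<\min(t,p_i)]$ for $t\in[0,1]$. Let $y^*=y(1)$.
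> 4. Draw $g^*\leftarrow\mathcal G$. If $g^*(y^*)=0$, return $(y^*,g^*)$.
> 5. By binary search along the path, find a step that changes $g^*$, say at time $t$. If $t$ lies in no window, fail. Otherwise use the state of that window. From both endpoints of the step, run $M$ **Scouts** at every level $j$ with $M\le2^j\le16N$. Reject if they output more than $k$ distinct variables, and fail otherwise.
>
> The algorithm also fails if it is about to exceed $C_1k\ell^7$ queries, for a large absolute constant $C_1$.

*Figure 2: The algorithm **Search**.*

A batch with $T=T^*$ is called *closing*. If it runs at clock value $s$, its *window* is $[\tau(s),\tau(s+\Delta))$. The *state of the window* is the state in which that batch runs.

Line 2 of **Batch** needs no binary search, so it takes one round and $O(\ell^3)$ queries per point. Except with probability $N^{-2}$, all estimates for a point are within $1/40$ of the truth, and then its chosen level is valid.

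We will see that fewer than $N$ points are drawn in total. For the analysis we therefore replace any invalid chosen level by the depth of the point. This alters the execution with probability $o(1)$. We also imagine that jobs removed by a cut are run and their results ignored. The *listed* jobs of a point are all of its jobs, removed or not.

The proof rests on three lemmas. The first says that no variable is hidden by the others.

**Lemma 3.2.** *Let $i\in U$. The listed jobs of a random point output $i$ with probability at least $\mathrm{Inf}_i/10$. The probability that the point is tame and its listed jobs output $i$ is at least $\mathrm{Inf}^{\rm tame}_i/10$.*

The second says that a batch wastes little work if it is not too large for the remaining influences.

**Lemma 3.3.** *Suppose that $T\le T^*$ and*
$$T\cdot\mathrm{Inf}_i\le300\,\ell\quad\text{for all }i\in U.\tag{2}$$
*Then with probability $1-O(N^{-2})$ the call **Batch**$(T)$ is* good*, in the following sense.*

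- *(a) No variable is output more than $b$ times by the listed jobs.*
- *(b) Every $i\in U$ with $\mathrm{Inf}_i\ge50\ell/T$ is output by a listed job.*
- *(c) At most $8T+20b|F|+400\ell$ jobs are actually run. If the list is cut, then $|F|>k$.*

The third controls the effect of freezing.

**Lemma 3.4.** *Freeze a set $F\subseteq U$ of at most $L$ variables at rate $\tau(s)$, leaving $s$ unchanged. The new influences satisfy $\mathrm{Inf}'_i\le2\,\mathrm{Inf}_i+1/N$ for all $i\in U\setminus F$.*

*Proof of Theorem 3.1 assuming Lemmas 3.2–3.4.* The descriptions of the first two outcomes are immediate from Figure 2. We bound the rounds, the queries and the failure probability.

**Rounds.** Divide the batches into phases, starting a new phase whenever $T$ is set to $1$. Every phase but the last either advances the clock or finds more than $L$ variables. The number of phases is thus at most
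$$4\ell/\Delta+k/L+1=O(k^{1/3}\ell).$$
A phase has $O(\ell)$ batches and fewer than $2T^*$ points. Each batch takes $O(\ell)$ rounds, as do lines 4–5. Hence there are $O(k^{1/3}\ell^2)$ batches, $O(k\ell^4)$ points and $O(k^{1/3}\ell^3)$ rounds.

**Queries.** We claim that (2) holds at the start of a batch if all earlier batches were good. This is trivial when $T=1$. Suppose that the size has just doubled from $T$ to $2T$. The previous batch did not cause rejection, so its list was not cut. By (b), it found every variable of influence at least $50\ell/T$. At most $L$ variables were then frozen, so Lemma 3.4 gives
$$2T\cdot\mathrm{Inf}'_i\le200\ell+2T/N\le300\ell$$
for all remaining $i$. This proves the claim. By Lemma 3.3, all batches are good with probability $1-o(1)$.

In that case (c) bounds the total number of jobs by $O(k\ell^4)$. Indeed, the sets $F$ before the last batch have total size at most $k$, and the last batch is limited by its cut. The jobs therefore cost $O(k\ell^5)$ queries. Choosing levels costs $O(k\ell^7)$ queries, and line 5 costs $O(k\ell^3)$. So the query limit is not reached, and we ignore it below.

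**The path rarely crosses a tame sensitive edge.** Let $\mathcal E$ be the event that the loop ends without rejecting and all batches are good. For a window $W$, let $\Gamma_W$ be the value of $\Gamma$ in its state.

Reveal the execution in order, exposing the points of each closing batch one at a time, each with the results of all its listed jobs. For the $a$-th point of this kind, let $Y_a$ be its number of outputs, counted with repetition, if the point is tame. Let $Y_a=0$ otherwise. Then $Y_a\le2M$. By Lemma 3.2, the conditional expectation of $Y_a$ given the past is at least $\Gamma(a)/10$, where $\Gamma(a)$ is the current value of $\Gamma$.

Stop when the sum of the $Y_a$ exceeds $bk$ or the loop ends. Whether point $a$ is reached depends only on the past, so
$$\mathbf E\sum_{a\text{ reached}}\Gamma(a)/10\ \le\ \mathbf E\sum_{a\text{ reached}}Y_a\ \le\ bk+2M\ \le\ 2bk.$$
On $\mathcal E$, no list is cut and at most $k$ variables are output. Each is output in only one batch, and at most $b$ times. So the sum never exceeds $bk$, and all $T^*$ points of every window are reached. Therefore
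$$\mathbf E\Big[\mathbf 1_{\mathcal E}\sum_W\Gamma_W\Big]\le\frac{20bk}{T^*}.\tag{3}$$

Now fix an outcome of the loop in $\mathcal E$, and a window $W$ with clock value $s$ and sets $K,U$. Variables in $K$ have $p_i\le\tau(s)$, so the path does not change them during $W$. Variables in $U$ end up with $p_i\ge\tau(s+\Delta)$.

Hence for $i\in U$, conditioned on $\omega_i=t\in W$, the path flips bit $i$ at time $t$, and its other bits are then distributed as in $\mu_t$. Substitute $t=\tau(\sigma)$, so that $dt=t(1-t)\,d\sigma$. As in the Margulis–Russo formula (see [O'D14]), the expected number of tame sensitive edges of $g^*$ crossed during $W$ is
$$\int_s^{s+\Delta}\sum_{i\in U}t(1-t)\Pr_{g\leftarrow\mathcal G,\,y\leftarrow\mu_t}[\text{the edge in direction $i$ is tame and sensitive}]\,d\sigma=\frac{\Delta\Gamma_W}2.$$
By (3), the probability that $\mathcal E$ holds and the path crosses such an edge in some window is at most $10bk\Delta/T^*\le1/20$.

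**Other edges lead to rejection.** The windows cover $[\tau(-2\ell),\tau(2\ell))$. The probability that some $\omega_i$ lies outside this interval is at most $2Ne^{-2\ell}=o(1)$.

Suppose that the edge found in line 5 lies in a window and is not tame. Then one endpoint has $q_j\ge1/10$ for some $j$ with $2^j\ge M$. Since $q_j\le N2^{-j}$, this level is among those tried. With probability $1-o(1)$, at least $M/20$ of its $M$ **Scouts** have an output, and no variable belongs to more than $10\ell$ of their sets $R$. They then output at least $M/(200\ell)=5k$ distinct variables, and **Search** rejects.

Altogether, the failure probability is at most $1/20+o(1)\le1/10$. ∎

### 3.3 Proofs of Lemmas 3.2, 3.3 and 3.4

*Proof of Lemma 3.2.* Fix a sensitive edge in direction $i$, and let $(g,t,y)$ be an endpoint whose depth is at least that of the other. Fix its chosen level $j$. Since $j$ is valid, both endpoints have $q_{j+1}<1/5$. Let $\nu=\Pr_{z\leftarrow\mu_t}[z_i\ne y_i]$, which is $t$ or $1-t$.

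Consider a **Hunt** of level $j+1$ from this point. With probability $2^{-j-1}\nu$ we have $i\in R$ and $z_i\ne y_i$. Condition on this event, which is independent of the ordering, of $R\setminus\{i\}$, and of the other bits of $z$.

Let $u$ be the position of $i$, and let $v^0,\dots,v^N$ be the walk that uses $R\setminus\{i\}$ in place of $R$. Then $y^a=v^a$ for $a<u$, and $y^a=(v^a)^{(i)}$ for $a\ge u$. So the binary search is run and ends at $[u-1,u]$, provided that
$$g(v^a)=g(y)\quad\text{and}\quad g\big((v^a)^{(i)}\big)=g(y^{(i)})\qquad\text{for all }a\in\mathrm{Mid}(u).\tag{4}$$

To estimate the probability of (4), draw an ordering $\pi$, a position $u$, a set $R$ and a string $z$ as a **Scout** of level $j+1$ does. Let $i'$ be the variable at position $u$, and obtain $\pi'$ from $\pi$ by exchanging $i$ and $i'$. Then $\pi'$ is a uniform ordering and $u$ is the position of $i$ in it. So $(\pi',R\setminus\{i\},z)$ generates $(u,v^0,\dots,v^N)$ with the correct distribution.

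If $i,i'\notin R$, then $(v^a)_a$ is the **Scout's** walk from $y$, and $((v^a)^{(i)})_a$ is its walk from $y^{(i)}$. Since $j\ge3$, condition (4) fails with probability at most
$$\tfrac15+\tfrac15+2\cdot2^{-j-1}\le0.525.$$
The $2^j$ independent **Hunts** therefore output $i$ with probability at least
$$1-\exp\big(-2^j\cdot0.475\cdot2^{-j-1}\nu\big)\ge(1-e^{-0.2375})\,\nu\ge\nu/5.$$

Finally, condition a random point on $g$, $t$ and all bits other than $i$. This fixes an edge. If it is sensitive, the point is the endpoint considered above with probability $1-\nu$. So $i$ is output with conditional probability at least $\nu(1-\nu)/5=2t(1-t)/10$. Averaging over all sensitive edges, or over the tame ones, gives the two claims. ∎

*Proof of Lemma 3.3.* (a) Fix $i\in U$. Imagine that each point is equipped in advance with $2^j$ jobs of *every* level $j\in\{3,\dots,\ell+4\}$, and that the chosen level selects among them.

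Resampling bits preserves $\mu_t$. So in a walk of level $j'$ from a random point, the step at the position of $i$ changes $g$ with probability exactly $2^{-j'}\mathrm{Inf}_i$. The probability that this happens in any of the walks of a point is at most
$$\tfrac32(\ell+2)\,\mathrm{Inf}_i\le3\ell\,\mathrm{Inf}_i.$$
Only such points can output $i$. By (2) their expected number is at most $900\ell^2$. So there are at most $1800\ell^2$ of them, except with probability $e^{-300\ell^2}$.

Given a point and its chosen level, the number of its listed walks with $i\in R$ is a sum of independent indicators with mean $3/2$. It is at most $10\ell$, except with probability $N^{-10}$. A union bound over variables and points proves (a), since $1800\ell^2\cdot10\ell=b$.

(b) By Lemma 3.2, each such $i$ is missed by all $T$ points with probability at most $e^{-5\ell}$. Take a union bound over $i$.

(c) At most $8T$ jobs have level $3$. Let $m$ be the number of other jobs that are run. It is determined by the points and their chosen levels. Given these, the $m$ **Scouts** have outputs independently, each with probability at least $1/10$.

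If $m\ge400\ell$, there are at least $m/20$ outputs except with probability $e^{-5\ell}$, and then (a) gives $m\le20b|F|$. This proves the bound on the number of jobs. If the list is cut, then $m\ge20b(k+1)\ge400\ell$, so $|F|\ge k+1$. ∎

*Proof of Lemma 3.4.* Fix $t=\tau(\sigma)$ with $\delta=\sigma-s\in[0,\Delta]$, and let $\mu'_t$ be the distribution after freezing. Put $A(x)=\ln(1+e^x)$, so that $A'=\tau$ and $A''\le1/4$. Then
$$\ln\frac{\mu_t'(y)}{\mu_t(y)}=\sum_{i\in F}\big(A(\sigma)-A(s)-\delta y_i\big).$$
Under $\mu'_t$ the summands are independent. Each ranges over an interval of length at most $\Delta$, and has mean $A(\sigma)-A(s)-\delta A'(s)\le\Delta^2/8$.

The sum therefore has mean at most $L\Delta^2/8\le1/16$. By Hoeffding's inequality it exceeds $9/16$ with probability at most $\exp(-1/(2L\Delta^2))=e^{-\ell}\le1/N$. Since $e^{9/16}<2$, every event $E$ satisfies $\mu'_t(E)\le2\mu_t(E)+1/N$. Apply this in (1), for each $g$ and $t$. ∎

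## 4 Proof of Theorem 1.1: A tester with $\tilde O(k)/\epsilon$ queries and $\tilde O(k^{1/3})$ rounds

From now on, $N$ is the least power of two with $N\ge(c_0k)^8$, so $\ell=O(\log k)$.

### 4.1 Intuition

As in [FKRSS04, Bla09], we draw a uniformly random map $h:[n]\to[N]$ and work with the blocks $B_\beta=h^{-1}(\beta)$. Running **Search** on blocks leaves at most $k$ of them unerased. We then use the verification procedure of Bshouty [Bsh19], which builds on the way [CLSSX18] locates a literal inside a block. If $f$ is far, this finds two disjoint relevant sets within one block with constant probability.

A two-sided tester could stop here, but we need $k+1$ disjoint relevant sets. The key observation is that the contents of a block form a very sparse random set. Their effect on a probe can therefore be absorbed into noise of rate $\Theta(1/k)$.

If no probe is sensitive to this noise, we show that with high probability the whole execution depends on at most one coordinate of the block. Such an execution cannot find two disjoint relevant sets there. If some probe is sensitive to the noise, then perturbing it on $\Theta(k)$ disjoint sets gives the certificate we want.

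### 4.2 Description of the main algorithm and the proof of correctness

A *template* is a map $\phi:[n]\times[N]\to\Sigma$. It defines the word $\phi[h]$ with $\phi[h]_j=\phi(j,h(j))$. We call $\phi(\cdot,\beta)$ its *column* $\beta$. An algorithm is *blind* if it learns about $h$ only through probes $\Psi_X(\phi[h])$, choosing each pair $(X,\phi)$ from its coins, its samples and earlier answers.

**Definition 4.1.** A *split of $\beta$* consists of disjoint sets $S_1,S_2\subseteq[n]$ and two pairs of probes that have been made. For $c=1,2$, the probes of pair $c$ have the same bundle and different answers, and their templates differ only on $S_c\times\{\beta\}$.

For $y\in\{0,1\}^N$, let $\phi_y$ be the template whose column $\beta$ is all $\mathsf{erase}$ if $y_\beta=1$, and all $\mathsf{keep}$ otherwise. Put $g_X(y)=\Psi_X(\phi_y[h])$. Then $g_X(0^N)=0$. So for each fixed $h$, Theorem 3.1 applies to the distribution of $g_X$ for a random bundle $X$.

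Suppose $\beta$ was found through $g_X(y)\ne g_X(y^{(\beta)})$. For $z\in\{0,1\}^n$, modify column $\beta$ of $\phi_y$ so that entry $j$ is $\mathsf{erase}$ if $z_j=1$ and $\mathsf{keep}$ otherwise. Let $\psi_\beta(z)$ be the answer to this template with bundle $X$. Then $\psi_\beta$ depends only on coordinates in $B_\beta$, and $\psi_\beta(0^n)\ne\psi_\beta(1^n)$.

> **Algorithm ParallelDJunta**
>
> 1. Draw $h$ and run **Search** on the functions $g_X$. If it rejects, reject. If it fails, accept. Otherwise it returns $y^*$ and $g^*=g_{X^*}$. Let $J=\{\beta:y^*_\beta=0\}$.
> 2. For each $\beta\in J$, run both of the following tests $80\ell$ times, all in parallel. If one succeeds, go to line 5.
>    - (a) Draw a uniform $z$. Succeed if $\psi_\beta(z)=\psi_\beta(z^{([n])})$.
>    - (b) Draw a uniform set $S\subseteq[n]$ and independent uniform $z,z'$. Succeed if resampling $z$ on $S$ changes $\psi_\beta$, and resampling $z'$ on $\overline S$ also changes $\psi_\beta$.
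> 3. Draw a uniform set $P\subseteq[n]$. For each $\beta\in J$, evaluate $\psi_\beta$ at $z$, $z^{(P)}$ and $z^{(\overline P)}$, for $\ell$ independent uniform strings $z$. A side ($P$ or $\overline P$) is *live* for $\beta$ if flipping it changed the answer at least once. If some $\beta$ has two live sides, go to line 5. Otherwise, if some $\beta$ has none, accept. Otherwise let $Z_\beta$ be the side that is not live for $\beta$.
> 4. Obtain $\phi'$ from $\phi_{y^*}$ by writing $\mathsf{flip}$ on $Z_\beta\times\{\beta\}$ for all $\beta\in J$. If $\Psi_{X^*}(\phi'[h])=0$, accept. Otherwise run binary search over columns between $\phi_{y^*}$ and $\phi'$, obtaining two templates with different answers that differ in a single column $\beta$.
> 5. Run **Upgrade** (Figure 4) on the split that has been found. Reject if it rejects, and accept otherwise.

*Figure 3: The algorithm **ParallelDJunta**.*

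Every way of reaching line 5 supplies a split.

- In test 2(a), one of $0^n$ and $1^n$ has a different value from both $z$ and its complement. It differs from these two strings on disjoint sets.
- In test 2(b) and in line 3, the two sets are complementary.
- In line 4, the pair found differs only on $Z_\beta\times\{\beta\}$, and the live side of $\beta$ supplies the second pair.

We prove the next two lemmas in Sections 4.3 and 4.4.

**Lemma 4.2.** *If $f$ is $\epsilon$-far, then with probability at least $0.37$, lines 1–4 reject or find a split.*

**Lemma 4.3.** *Consider any blind algorithm that makes at most $Q\le N$ probes, whatever answers it receives. Given a split found by it, **Upgrade** makes $O((Q+k)\ell)$ probes in two rounds, and never rejects a $k$-junta. For every $f$, the probability that the algorithm finds a split and **Upgrade** does not reject is $O(Q^2k^{3/2}/\sqrt N)$.*

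*Proof of Theorem 1.1 assuming Lemmas 4.2 and 4.3.* If **Search** rejects, it has found $k+1$ blocks that each contain a relevant coordinate of $f$. Together with Lemma 4.3, this shows that the algorithm is one-sided.

Lines 1–4 form a blind algorithm with $Q=O(k\ell^7)$ probes and $O(k^{1/3}\ell^3)$ rounds. Including **Upgrade**, there are $O(k\ell^8)$ probes, each costing $O(1/\epsilon)$ queries. The $O(k\ell^4)$ bundles can all be drawn at the start.

Since $k\le N^{1/8}$, the error in Lemma 4.3 is $O(\ell^{14}N^{-1/16})=o(1)$. So an $\epsilon$-far function is rejected with probability at least $0.37-o(1)\ge1/3$. Run three independent copies in parallel, and reject if any of them does. The rejection probability becomes at least $1-(2/3)^3>2/3$. ∎

### 4.3 Proof of Lemma 4.2

We first analyze the tests in line 2. Closeness here refers to the uniform distribution.

**Claim 4.4.** *If $\psi_\beta$ is not $1/8$-close to a literal, then one of the tests 2(a) and 2(b) succeeds with probability at least $1/80$.*

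*Proof.* For $A\subseteq[n]$, let $w_A$ be the squared Fourier coefficient of $(-1)^{\psi_\beta}$ at $A$. Then $\sum_Aw_A=1$, and the assumption gives $w_{\{i\}}\le9/16$ for all $i$. Test (a) succeeds with probability $\sum_{|A|\text{ even}}w_A\ge w_\emptyset$. So we may assume that $w_\emptyset\le1/8$.

Resampling a fixed set $S$ changes the value with probability $\frac12\sum_{A\cap S\ne\emptyset}w_A$. If $A$ and $A'$ are nonempty and are not the same singleton, they contain distinct elements $i\in A$ and $i'\in A'$. With probability $1/4$ we have $i\in S$ and $i'\notin S$. Hence test (b) succeeds with probability at least
$$\frac1{16}\Big((1-w_\emptyset)^2-\sum_iw_{\{i\}}^2\Big)\ge\frac1{16}\Big(\frac{49}{64}-\frac9{16}\Big)>\frac1{80}.\qquad∎$$

*Proof of Lemma 4.2.* Suppose that **Search** gets as far as fixing $y^*$, and condition on everything up to that moment, including $h$. Lines 2 and 3 of Figure 3 do not use $X^*$. So we may imagine that they are carried out regardless of what **Search** does next.

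Call the run *lucky* if these lines find a split, or if they define sets $Z_\beta$ for which $\Psi_{X^*}(\phi'[h])=1$. We show that the run is lucky with conditional probability at least $0.47$.

If some $\psi_\beta$ with $\beta\in J$ is not $1/8$-close to a literal, Claim 4.4 gives a split with probability at least $1-e^{-\ell}$. So assume that each $\psi_\beta$ is $1/8$-close to a literal on a coordinate $i_\beta$, which must lie in $B_\beta$. Let $I=\{i_\beta:\beta\in J\}$, so $|I|\le k$.

For any $P$, flipping the side that contains $i_\beta$ changes $\psi_\beta(z)$ with probability at least $3/4$. Except with probability $k4^{-\ell}=o(1)$, all these sides are live. Then either a split is found, or every $Z_\beta$ is the side that avoids $i_\beta$.

Let $w^*$ be the word that line 4 would build from the sides avoiding the $i_\beta$. It depends only on $P$, and it flips a uniformly random subset of $\bigcup_{\beta\in J}B_\beta\setminus I$. So for fixed $x$, the string $w^*(x)$ agrees with $x$ on $I$, is uniform on the rest of these blocks, and is zero elsewhere.

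We now argue as in [CLSSX18, Lemma 3.2]. Let $f'(x)$ be the more likely value of $f(w^*(x))$, with ties going to $0$. Then $f'$ depends only on the coordinates in $I$, so it is a $k$-junta. With probability at least $1-e^{-3}$, the fresh bundle $X^*$ contains an $x$ with $f(x)\ne f'(x)$. Given such a bundle, $\Psi_{X^*}(w^*)=1$ with probability at least $1/2$ over $P$. So the run is lucky with probability at least $(1-e^{-3})/2-o(1)\ge0.47$.

If lines 1–4 neither reject nor find a split, then either **Search** fails, or $y^*$ is fixed and the run is not lucky. These events have total probability at most $0.1+0.53=0.63$. ∎

### 4.4 Proof of Lemma 4.3

Set
$$\rho=\frac1N,\qquad\eta=\frac1{48(k+1)},\qquad\lambda=\frac\rho\eta=o(1).$$
A *$\beta$-perturbation* of a probe $(X,\phi)$ is obtained from the word $\phi[h]$ as follows. Independently for each $j\notin B_\beta$, entry $j$ is overwritten by the symbol $\alpha\in\Sigma$ with probability
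$$\pi_j(\alpha)=\frac{\eta-\rho\cdot\mathbf 1[\alpha=\phi(j,\beta)]}{1-\rho},$$
and is left alone with the remaining probability. Entries in $B_\beta$ are left alone. The probe is *$\beta$-fragile* if a $\beta$-perturbation changes its answer with probability at least $1/4$.

Note that $\sum_\alpha\pi_j(\alpha)\le3\eta=1/(16(k+1))$. We can therefore draw $16(k+1)$ perturbations that overwrite pairwise disjoint sets, each with the correct marginal distribution. To do so, let each $j\notin B_\beta$ independently select at most one pair consisting of a perturbation and a symbol $\alpha$, each such pair with probability $\pi_j(\alpha)$. We call the result a *disjoint family*.

> **Subroutine Upgrade** (given a split of $\beta$)
>
> 1. For every probe made so far, use $O(\ell)$ independent $\beta$-perturbations to estimate the probability that its answer changes.
> 2. If some estimate is at least $3/16$, evaluate $16\ell$ independent disjoint families for one such probe. Reject if, in some family, at least $k+1$ perturbations change the answer.

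*Figure 4: The subroutine **Upgrade**.*

The cost is as stated, and a rejection comes with $k+1$ disjoint relevant sets.

Suppose that some probe is $\beta$-fragile. Except with probability $1/N$, all estimates are accurate to within $1/16$. Line 2 then selects a probe whose answer changes with probability at least $1/8$. In a disjoint family, the fraction of perturbations that change the answer has mean at least $1/8$. So it is at least $1/16$ with probability at least $1/16$. Thus **Upgrade** rejects with probability $1-O(1/N)$.

Since $N\lambda^{3/2}=O(k^{3/2}/\sqrt N)$, the lemma follows from the next claim and a union bound over $\beta$.

**Claim 4.5.** *For each fixed $\beta$, the probability that the blind algorithm finds a split of $\beta$ while none of its probes is $\beta$-fragile is $O(Q^2\lambda^{3/2})$.*

*Proof.* Fix the coins and samples of the algorithm. Generate $h$ from a uniform map $h_0:[n]\to[N]\setminus\{\beta\}$ and independent bits $C_1,\dots,C_n$ of mean $\rho$: set $h(j)=\beta$ if $C_j=1$, and $h(j)=h_0(j)$ otherwise. Fix $h_0$ as well, so that only $C$ is random.

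**Smoothing one probe.** Fix a probe $(X,\phi)$, and write $w_j=\phi(j,h_0(j))$ and $u_j=\phi(j,\beta)$. Let $G(C)$ be the probability that its $\beta$-perturbation has answer $1$. The probe is not $\beta$-fragile exactly when its own answer differs from $G(C)$ by less than $1/4$.

Define $\xi_j=u_j$ if $C_j=1$. If $C_j=0$, let $\xi_j$ be the symbol written by the perturbation, or $\bot$ if there is none. The perturbed word is $w$ overwritten by $\xi$ wherever $\xi_j\ne\bot$.

Over the randomness of both $C$ and the perturbation, the $\xi_j$ are independent. By the choice of $\pi_j$, each takes every value in $\Sigma$ with probability exactly $\eta$, whatever $u_j$ is. Consequently,
$$\mathbf E[G]\text{ is determined by }(X,w),\qquad\mathbf E[G\mid C_i=1]\text{ is determined by }(X,w,u_i).\tag{5}$$

Next consider the normalized variables
$$\chi_j=\frac{C_j-\rho}{\sqrt{\rho(1-\rho)}},\qquad\chi'_j=\frac{\mathbf 1[\xi_j=u_j]-\eta}{\sqrt{\eta(1-\eta)}}.$$
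Since $\mathbf E[C_j\mid\xi_j]=\lambda\cdot\mathbf 1[\xi_j=u_j]$, we have
$$\mathbf E[\chi_j\mid\xi_j]=\kappa\chi'_j,\qquad\text{where }\kappa^2=\frac{\rho(1-\eta)}{\eta(1-\rho)}\le\lambda.$$
Let $\Phi(\xi)\in\{0,1\}$ be the answer on the perturbed word. The pairs $(C_j,\xi_j)$ are independent, so the $\rho$-biased Fourier coefficients of $G$ are
$$\widehat G(S)=\mathbf E\Big[\Phi(\xi)\prod_{j\in S}\chi_j\Big]=\kappa^{|S|}\,\mathbf E\Big[\Phi(\xi)\prod_{j\in S}\chi_j'\Big].$$
The products of the $\chi'_j$ are orthonormal. Bessel's inequality now gives the usual decay of Fourier weight under noise:
$$\sum_{|S|\ge d}\widehat G(S)^2\le\lambda^d\qquad(d\ge1).\tag{6}$$
Conditioning on $C_i=1$ fixes $\xi_i=u_i$. The same computation on the other coordinates then gives
$$\mathrm{Var}[G\mid C_i=1]\le\lambda.\tag{7}$$

**Large deviations come from heavy coordinates.** Write
$$G=\mathbf E[G]+\sum_ja_j(C_j-\rho)+G_{\ge2},$$
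where $G_{\ge2}$ collects the terms of degree at least two. By (6), $\mathbf E[G_{\ge2}^2]\le\lambda^2$ and $\rho(1-\rho)\sum_ja_j^2\le\lambda$. In particular, $\sum_ja_j^2\le2/\eta$.

Put $\theta=\lambda^{1/4}$, and call $j$ *heavy* for the probe if $|a_j|\ge\theta$. There are at most $2/(\eta\theta^2)$ heavy coordinates. If $C$ vanishes on all of them, their total contribution to the linear term has absolute value at most
$$\rho\sum_ja_j^2/\theta\le2\lambda/\theta\le1/20.$$
The contribution $Y$ of the other coordinates is a sum of independent centered variables. Using $\mathbf E(C_j-\rho)^4\le\rho(1-\rho)$, we get
$$\mathbf E[Y^4]\le3\lambda^2+\theta^2\lambda\le4\lambda^{3/2}.$$
Markov's inequality, applied to the events $|Y|\ge1/10$ and $|G_{\ge2}|\ge1/10$, now yields
$$\Pr\big[\,|G-\mathbf E[G]|\ge1/4\text{ and $C$ vanishes on all heavy coordinates}\,\big]=O(\lambda^{3/2}).\tag{8}$$

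**Reference executions.** *Execution $0$* runs the algorithm and answers each probe by rounding its $\mathbf E[G]$ to the nearest bit, with ties going to $0$. For $i\in[n]$, *execution $i$* does the same with $\mathbf E[G\mid C_i=1]$. Because the algorithm is blind, none of these executions depends on $C$.

None of them contains a split of $\beta$. To see this for execution $i$, note that one of the disjoint sets $S_1,S_2$ would omit $i$. The two probes of that pair would have the same $X$, the same $w$ and the same $u_i$. By (5) they would receive the same answer, which is a contradiction. In execution $0$, both pairs would receive equal answers.

Let $H$ be the set of coordinates that are heavy for some probe of execution $0$. Then $|H|\le2Q/(\eta\theta^2)$. Suppose that the real execution splits $\beta$ and has no $\beta$-fragile probe. It then differs from every reference execution. We distinguish two cases.

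*Case 1: $C$ vanishes on $H$.* Consider the first probe at which the real answer differs from that of execution $0$. The real answer is at distance at least $1/2$ from $\mathbf E[G]$, and at distance less than $1/4$ from $G(C)$. So $|G(C)-\mathbf E[G]|\ge1/4$ for one of the at most $Q$ fixed probes of execution $0$. By (8), this case has probability $O(Q\lambda^{3/2})$.

*Case 2: $C_i=1$ for some $i\in H$.* In the same way, $|G(C)-\mathbf E[G\mid C_i=1]|\ge1/4$ for one of the fixed probes of execution $i$. By (7) and Chebyshev's inequality, this has probability at most $16Q\lambda$ given $C_i=1$. Summing over $i$, this case has probability at most
$$|H|\cdot\rho\cdot16Q\lambda\le32Q^2\lambda^2/\theta^2=32Q^2\lambda^{3/2}.$$

This proves the claim, and with it Lemma 4.3. ∎

## 5 Proof of Theorem 1.2: An $\tilde\Omega(k^{1/3})$-round lower bound

The construction combines the randomly labeled support of [CLSSX18] with hidden layers in the style of [KUW88, CCK21].

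### 5.1 The $\mathcal{YES}$ and $\mathcal{NO}$ distributions

Let $a=\lfloor k/r\rfloor$ and $\gamma=1/(4(r+1))$. For $A\subseteq[n]$, let $\delta_A(x,y)$ be the fraction of coordinates in $A$ on which $x$ and $y$ differ.

Both distributions begin by drawing uniformly random disjoint sets $A_1,\dots,A_r\subseteq[n]$, each of size $a$. We say that $y$ is *$t$-near* $x$ if $\delta_{A_i}(x,y)\le i\gamma$ for all $i\le t$. Next we draw $m$ independent uniform strings, called *centers*, and give each an independent uniform label in $\{0,1\}$. The distribution $\mathcal D$ picks one of the $m$ centers uniformly.

- In $\mathcal{YES}$ we take $m=\lceil e^{a/16}\rceil$. We set $f(y)=1$ exactly when $y$ is $r$-near a center labeled $1$.
- In $\mathcal{NO}$ we take $m=\lceil100(2^k+k\ln n)\rceil$. We set $f(y)=1$ exactly when $y$ is $r$-near a center $x$ labeled $1$ that also satisfies $\delta_{[n]}(x,y)\le1/4$.

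**Lemma 5.1.** *In $\mathcal{YES}$, $f$ is always a $k$-junta. In $\mathcal{NO}$, $f$ is $1/3$-far with probability at least $0.99$.*

*Proof.* In $\mathcal{YES}$, $f$ depends only on the $ra\le k$ coordinates in the layers.

In $\mathcal{NO}$, all pairs of centers are at distance more than $n/4$, except with probability $m^2e^{-n/8}\le0.001$. In that case $f$ agrees with the labels. For fixed centers, a fixed junta disagrees with fewer than $m/3$ labels with probability at most $e^{-m/18}$. There are at most $n^k2^{2^k}$ juntas, so the union bound over them is at most $e^{-9}$. ∎

**Lemma 5.2.** *For an $r$-round algorithm of query complexity $q$, the acceptance probabilities on $\mathcal{YES}$ and on $\mathcal{NO}$ differ by $O\big(q^2r\,e^{-k/(256r^3)}\big)$.*

*Proof of Theorem 1.2 assuming Lemma 5.2.* By Lemma 5.1, the two acceptance probabilities of a tester differ by at least $1/3-0.01$. Lemma 5.2 then gives the bound on $q$. ∎

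### 5.2 Proof of Lemma 5.2

We compare both cases with one ideal experiment. In it, the layers are drawn as above, and the $q$ samples are independent uniform strings with independent uniform labels. A query made in round $t$ is answered by $1$ exactly when it is $t$-near a sample labeled $1$.

In either real experiment, the samples select distinct centers except with probability $q^2/m\le q^2e^{-a/16}$. We may then identify the selected centers with the ideal samples, and take the other centers to be independent of the ideal experiment. Consider three bad events, defined in terms of the ideal execution.

1. *One sample is $1$-near another.* This has probability at most $q^2e^{-a/8}$.

2. *Some sample or query satisfies the closeness conditions in the definition of $f$ for an unselected center.* This has probability at most $2qm\,e^{-a/8}$ in $\mathcal{YES}$, and at most $2qm\,e^{-n/8}$ in $\mathcal{NO}$. Both are $O(qe^{-a/16})$.

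3. *For some round $t$, some query $y$ of that round, some sample $x$ and some $i\ge t$, we have $|\delta_{A_i}(x,y)-\delta_{V_t}(x,y)|>\gamma/2$, where $V_t=[n]\setminus(A_1\cup\dots\cup A_{t-1})$.* The queries of round $t$ are determined by the coins, the samples and $A_1,\dots,A_{t-1}$. Given these, $A_i$ is a uniform subset of $V_t$ of size $a$. By Hoeffding's inequality, this event has probability at most $2q^2r\,e^{-a\gamma^2/2}$.

Suppose that no bad event occurs. Then $f$ agrees with the labels of the samples, and unselected centers do not affect any answer.

Let $y$ be a query of round $t$ and let $x$ be a sample. If $y$ is not $t$-near $x$, it is not $r$-near $x$ either. If it is $t$-near $x$, then $\delta_{V_t}(x,y)\le t\gamma+\gamma/2$. Hence $\delta_{A_i}(x,y)\le(t+1)\gamma\le i\gamma$ for all $i>t$, so $y$ is $r$-near $x$. Also, since $k/n\le\gamma/2$,
$$\delta_{[n]}(x,y)\le\delta_{V_t}(x,y)+k/n\le(r+1)\gamma=1/4.$$
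So in both $\mathcal{YES}$ and $\mathcal{NO}$, every real answer equals the ideal one.

Finally, $a\ge k/(2r)$ and $\gamma\ge1/(8r)$. Thus both $a/16$ and $a\gamma^2/2$ are at least $k/(256r^3)$. Summing the probabilities above proves the lemma. ∎
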